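# Three Convergence Regimes for Sparse Regression with Mixed Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The thresholded Landweber iteration minimizes a least squares functional penalized by mixed norms $\ell_{p_i,q_i}$, one for each layer of a signal. Kowalski's theorem states that it converges in norm when $1\le p_i,q_i\le 2$, without giving a rate. We determine its behavior in infinite dimension for any number of layers and all exponents $1\le p_i\le\infty$, $1\le q_i<\infty$. The answer depends on two explicit conditions on the exponents. If both hold, convergence is linear for every bounded operator. If exactly one holds, the iterates converge in norm whenever a minimizer exists, but possibly arbitrarily slowly. If neither holds, norm convergence can fail.

*Key words:* Mixed norms, Thresholded Landweber iterations, Linear convergence, Strong convergence, Elitist-lasso

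## 1. Introduction

The significant coefficients of a signal often come in groups, and a signal is often a sum of layers whose groups have different shapes. Mixed norms describe both features with a convex penalty. Following Kowalski [14], we consider the functional

$$\Phi(x)=\frac12\|y-Ax\|^2+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^I\frac{\lambda_i}{q_i}\|x^{[i]}\|_{w^{[i]};p_i,q_i}^{q_i},\tag{1}$$

where $x^{[i]}$ contains the coefficients of the $i$-th layer. The main convergence result of [14] (Theorems 4 and 6 there) says that the thresholded Landweber iteration converges in $\ell_2$ to a minimizer when all exponents lie in $[1,2]$. It leaves open the speed of convergence and the case of larger exponents.

We answer both questions in terms of two conditions.

* **(H1)** For every $i$, $p_i\le2$ and $q_i\le 2$.
* **(H2)** For every $i$, either $1<p_i,q_i<\infty$, or $q_i=1$ and $p_i\le2$.

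Norm convergence holds for all problems with a minimizer if and only if (H1) *or* (H2) holds. Linear convergence holds for all such problems if and only if (H1) *and* (H2) hold. Otherwise no rate, however slow, is valid for all problems. The positive results require neither injectivity of $A$ nor uniqueness or nondegeneracy of the minimizer.

Section 2 introduces the setting and reviews earlier work. Section 3 proves the convergence results, and Section 4 shows that they are sharp. The classification is stated in Section 5. Three technical proofs are given in the Appendix.

## 2. Mixed norms

Let $\ell_2$ be the space of square summable complex families $x=(x^{[i]}_{k,\ell})$, with $1\le i\le I$ and $k,\ell\in\mathbb N$. We write $(\cdot,\cdot)$ for the inner product, $\langle\cdot,\cdot\rangle$ for its real part, and $\|\cdot\|$ for Hilbert norms. The vectors $x_k^{[i]}=(x^{[i]}_{k,\ell})_\ell$ are called groups.

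**Definition 1** *For $1\le p\le\infty$, $1\le q<\infty$ and weights with $\inf w_{k,\ell}>0$, set*

$$\|x\|_{w;p,q}=\Big(\sum_k\|x_k\|_{w_k;p}^q\Big)^{1/q},\qquad \|x_k\|_{w_k;p}=\Big(\sum_\ell w_{k,\ell}|x_{k,\ell}|^p\Big)^{1/p},$$

*with $\|x_k\|_{w_k;\infty}=\sup_\ell w_{k,\ell}|x_{k,\ell}|$. The value $+\infty$ is allowed.*

In (1), $A$ is a bounded linear operator from $\ell_2$ into a Hilbert space containing $y$, and $\lambda_i>0$. The penalty $\Psi$ is proper, convex and lower semicontinuous. Its thresholding operator is $\operatorname{prox}_\Psi(z)=\operatorname{argmin}_x\{\frac12\|x-z\|^2+\Psi(x)\}$.

**Algorithm 1** *Choose $x^0\in\ell_2$ and $C>\|A\|^2/2$, and iterate*

$$x^{m}=\operatorname{prox}_{\Psi/C}\big(x^{m-1}+C^{-1}A^*(y-Ax^{m-1})\big).$$

This is Algorithm 5 of [14], where $C>\|A\|^2$. Replacing $A,y,\lambda_i$ by $A/\sqrt C,\ y/\sqrt C,\ \lambda_i/C$, we assume from now on that $C=1$ and $\|A\|^2<2$.

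### 2.1. *Convergence results in the literature*

If $\Phi$ has a minimizer, Algorithm 1 converges weakly to a minimizer. We use this theorem of Combettes and Wajs [5, Theorem 3.4] freely.

Norm convergence was proved by Daubechies, Defrise and De Mol [6] for $\ell_p$ penalties with $1\le p\le2$, and by Combettes and Pesquet [4] for more general coordinatewise thresholding. Fornasier and Rauhut [8] treated $\ell_{p,1}$ with groups of a fixed finite size. Dexter, Tran and Webster [7] treated $\ell_{2,1}$ with finitely many infinite groups.

Bredies and Lorenz [2] obtained linear rates for $\ell_1$ and joint sparsity penalties under injectivity or nondegeneracy assumptions. Their Remark 5 treats 2-convex norms, which covers the case where all exponents lie in $(1,2]$. Garrigos, Rosasco and Villa [9] removed the extra assumptions for real $\ell_1$ penalties by showing that the iterates stay in a finite dimensional space. This property is lost for infinite groups. In finite dimension, error bounds and linear rates are due to Tseng [16] for $\ell_{2,1}$, and to Zhou, Zhang and So [18] for $\ell_{p,1}$ with $p\in[1,2]\cup\{\infty\}$. Our proof of linear convergence follows the error bound approach of these works.

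When (H1) fails, $\Psi$ no longer controls the $\ell_2$ norm. The classical substitute is symmetry: gradient flows of even convex functions converge in norm (Bruck [3]), and evenness may be relaxed (Okochi [15]). Layers with $q_i=1$ can destroy even this relaxed symmetry around a minimizer. This is the main difficulty in Section 3.4. For general convex functions, counterexamples to norm convergence are due to Baillon [1], Güler [10] and Hundal [12].

### 2.2. *Inequalities within one group*

Let $X$ be a weighted complex $\ell_p$ space with $1<p<\infty$, and let $\|u\|_X=1$. The unique real linear functional of norm one with $\tau(u)=1$ is

$$\tau(x)=\operatorname{Re}\sum_\ell w_\ell|u_\ell|^{p-2}\bar u_\ell x_\ell.$$

The function $E(x)=\|x\|_X-\tau(x)$ is nonnegative and sublinear, and it vanishes on $\mathbb R_+u$. For $q>1$ and $\sigma\ge0$, put

$$B(h)=\tfrac1q\|\sigma u+h\|_X^q-\tfrac1q\sigma^q-\sigma^{q-1}\tau(h).$$

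**Lemma 1** *There are $c,K>0$, depending only on the exponents, such that:*

*(a) $E(a-b)\le K(E(a)+E(b))+2\,(2\|b\|_X-\tau(a))^+$ for all $a,b\in X$.*

*(b) $B(-h)\le KB(h)$ for all $h\in X$.*

*(c) If $p\le2$, then $E(x)\ge c\,\|x-\tau(x)^+u\|_X^2/\|x\|_X$ for $x\ne0$.*

*(d) If $p,q\le2$, then $B(h)\ge c\,\|h\|_X^2(\sigma+\|h\|_X)^{q-2}$ for $h\neq0$.*

PROOF. See Appendix A.1. Inequalities of type (d) are classical [17]. ∎

## 3. Convergence of the thresholded Landweber iteration

Let $x^\star$ be a minimizer of $\Phi$. Then $v=A^*(y-Ax^\star)\in\partial\Psi(x^\star)$. As in [2], we write

$$F(h):=\Phi(x^\star+h)-\Phi(x^\star)=\tfrac12\|Ah\|^2+D(h),$$

where $D(h)=\Psi(x^\star+h)-\Psi(x^\star)-\langle v,h\rangle\ge0$. Set

$$h^m=x^m-x^\star,\qquad\delta^m=x^m-x^{m-1},\qquad F_m=F(h^m),\qquad\epsilon_m=2\|\delta^m\|^2-\langle\delta^m,h^m\rangle,$$

and $\kappa=1-\|A\|^2/2>0$. Below, $c$ and $K$ denote positive constants that may change from line to line. They never depend on a group or an iteration index.

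We first record the standard estimates in the form we need.

**Lemma 2** *For $m\ge1$ we have $F_m<\infty$ and, for all $z\in\ell_2$,*

$$\langle\delta^m,z-h^m\rangle\ge F_m-F(z)-\tfrac12\|A\delta^m\|^2.\tag2$$

*Moreover $\sum_m\epsilon_m<\infty$, and*

$$F_{m-1}-F_m\ge\kappa\|\delta^m\|^2,\qquad\epsilon_m\ge F_m+\|\delta^m\|^2,\qquad\langle\delta^m,z\rangle\ge-F(z)-\epsilon_m.\tag3$$

*If $\|A\|\le1$ and $0\le n<m$, then*

$$\|h^m-z\|^2+2(m-n)F_m\le\|h^n-z\|^2+2(m-n)F(z).\tag4$$

PROOF. The definition of $x^m$ gives $-\delta^m-A^*Ah^{m-1}\in\partial D(h^m)$. Hence $F_m<\infty$, and (2) follows from the subgradient inequality and the identity

$$2\langle Ah^{m-1},A(z-h^m)\rangle=\|Az\|^2-\|Ah^m\|^2+\|A\delta^m\|^2-\|A(z-h^{m-1})\|^2.$$

The three inequalities in (3) follow from (2) with $z=h^{m-1}$, with $z=0$, and with general $z$, respectively. The first gives $\sum\|\delta^m\|^2<\infty$. Since $2\epsilon_m=3\|\delta^m\|^2+\|h^{m-1}\|^2-\|h^m\|^2$, also $\sum\epsilon_m<\infty$.

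Finally, twice the left side of (2) equals $\|h^{m-1}-z\|^2-\|h^m-z\|^2-\|\delta^m\|^2$. Summing and using that $F_m$ is nonincreasing gives (4). ∎

### 3.1. *Exponents at most two*

The following is Kowalski's theorem. We include a short proof valid for our range of step sizes.

**Proposition 1** *Under (H1), $\Phi$ has a minimizer and Algorithm 1 converges in norm.*

PROOF. Each mixed norm dominates a multiple of the $\ell_2$ norm, so $\Phi$ is coercive and has a minimizer. Take for $x^\star$ the weak limit of the iterates. Then $D(h^m)\to0$ and $\langle v,h^m\rangle\to0$, so $\Psi(x^m)\to\Psi(x^\star)$.

Write $\Psi=\sum_k\psi_k$ as a sum over all groups. Both $\psi_k$ and the sum of the other terms are weakly lower semicontinuous, so $\psi_k(x^m)\to\psi_k(x^\star)$. In a weighted $\ell_p$ space with $p<\infty$, coordinatewise convergence and convergence of norms imply norm convergence. Thus $\psi_k(h^m)\to0$. Fatou's lemma, applied to $2\psi_k(x^m)+2\psi_k(x^\star)-\psi_k(h^m)\ge0$, now gives $\Psi(h^m)\to0$. Hence $\|h^m\|\to0$. ∎

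### 3.2. *Three kinds of groups*

Assume (H2). In a layer with $p_i=q_i=1$, regard each coefficient as a group of size one with inner exponent 2. Absorb the $\lambda_i$ into the weights, and label all groups by one index $k$. Then

$$\Psi(x)=\sum_k\frac1{q_k}\|x_k\|_k^{q_k},\qquad D(h)=\sum_kD_k(h_k),$$

where $\|\cdot\|_k$ is the norm of a weighted space $X_k=\ell_{p_k}$ with $1<p_k<\infty$. Only finitely many different exponents occur, and $D_k=+\infty$ outside $X_k$.

Finitely supported vectors are dense in $X_k$. Testing the subgradient inequality on them shows that $\langle v_k,\cdot\rangle$ defines a continuous functional $\tau_k$ on $X_k$, which is a subgradient of $\|\cdot\|_k^{q_k}/q_k$ at $x_k^\star$. There are three possibilities.

* *Smooth groups:* $q_k>1$. Then $D_k$ is a function $B$ as in Lemma 1, with $\sigma=\|x_k^\star\|_k$.
* *Inactive groups:* $q_k=1$ and $\|\tau_k\|_{X_k^*}<1$. Then $x_k^\star=0$.
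* *Critical groups:* $q_k=1$ and $\|\tau_k\|_{X_k^*}=1$. Then $\tau_k(u_k)=1$ for a unique unit vector $u_k\in X_k$. We have $x_k^\star\in\mathbb R_+u_k$ and $D_k(h_k)=E_k(x_k^\star+h_k)$, where $E_k=\|\cdot\|_k-\tau_k$.

If $p_k\le2$, then $\|h_k\|\le K\|h_k\|_k$, and therefore $\|\tau_k\|_{X_k^*}\le K\|v_k\|$. By (H2) this applies whenever $q_k=1$. Since $v\in\ell_2$, only finitely many of these functionals have norm above $1/2$. So the set $\mathcal C$ of critical groups is finite, and

$$c\|h_k\|_k\le D_k(h_k)\le2\|h_k\|_k\quad\text{for all inactive groups.}\tag5$$

### 3.3. *Linear convergence*

**Theorem 1** *Assume (H1) and (H2). There is $c>0$ such that*

$$\Phi(x)-\min\Phi\ge c\operatorname{dist}(x,\operatorname{argmin}\Phi)^2\quad\text{whenever }\Phi(x)\le\min\Phi+1.\tag6$$

*There is also $\varrho<1$, independent of $x^0$, such that the limit $x^\infty$ of Algorithm 1 satisfies*

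$$\|x^m-x^\infty\|=O(\varrho^m),\qquad\Phi(x^m)-\min\Phi=O(\varrho^{2m}).$$

PROOF. Let $Q$ be the set of $h$ such that $x_k^\star+h_k\in\mathbb R_+u_k$ for $k\in\mathcal C$, and $h_k=0$ for $k\notin\mathcal C$. This is a polyhedron in a finite dimensional real subspace of $\ell_2$. The set $Z=Q\cap\ker A$ contains $0$, and $F$ vanishes on it.

On $\{F\le1\}$, the norms $\|x_k^\star+h_k\|_k$ and $\|h_k\|_k$ are bounded uniformly in $k$. Apply Lemma 1(d) to the smooth groups, (5) to the inactive groups and Lemma 1(c) to the critical groups. Summing gives

$$D(h)\ge c\operatorname{dist}(h,Q)^2.$$

Hoffman's theorem [11] states that the distance of $z\in\mathbb R^n$ to a fixed nonempty polyhedron $\{Mz\le b\}$ is at most a constant times $\|(Mz-b)^+\|$. Hence there is $H$ with $\operatorname{dist}(h,Z)\le H\|Ah\|$ for $h\in Q$. Projecting an arbitrary $h$ onto $Q$, we obtain

$$\operatorname{dist}(h,Z)\le(1+H\|A\|)\operatorname{dist}(h,Q)+H\|Ah\|.$$

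Thus $F(h)\ge c\operatorname{dist}(h,Z)^2$ on $\{F\le1\}$, which implies (6).

For large $m$ we have $F_m\le1$. Take for $z$ in (2) the projection of $h^m$ onto $Z$. Then $F_m\le\|\delta^m\|\sqrt{F_m/c}+\|\delta^m\|^2$, whence

$$F_m\le(2+1/c)\|\delta^m\|^2\le L(F_{m-1}-F_m),\qquad L=(2+1/c)/\kappa.$$

So $F_m=O(\varrho^{2m})$ with $\varrho^2=L/(L+1)$. By (3), $\|\delta^m\|=O(\varrho^m)$, and summing these increments completes the proof. ∎

### 3.4. *Exponents larger than two*

Assume only (H2). By Lemma 1(b) and (5), the convex function

$$F^\circ(h)=\tfrac12\|Ah\|^2+\sum_{k\notin\mathcal C}D_k(h_k)$$

satisfies

$$F^\circ(-h)\le KF^\circ(h).\tag7$$

Without critical groups, we could follow Bruck [3] and test (3) with the opposite of a later iterate. Each critical group obstructs this reflection. We show that each obstruction contributes only one product term to the estimate of $\|h^m-h^n\|^2$. The next lemma then removes any finite number of such terms.

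For a sequence $a$, write $a(n,m]=\sum_{n<s\le m}a(s)$.

**Lemma 3** *Let $h^0,\dots,h^M$ be points of a normed space, and put $d(n,m)=\|h^m-h^n\|$. Let $K\ge1$, and let $\epsilon_s$, $a_j(s)$, $\pi_j(s)$, for $1\le j\le N$, be nonnegative numbers. Suppose that $d(s-1,s)^2\le\epsilon_s$ and that, for all $n<m$ and all $j$,*

$$d(n,m)^2\le K\Big(\epsilon(n,m]+\sum_{i=1}^Na_i(n,m]\,\pi_i(m)\Big),\tag8$$

$$a_j(n,m]\,\pi_j(m)\le K\big(\epsilon(n,m]+d(n,m)^2\big).\tag9$$

*Then $d(0,M)^2\le\Gamma_N\,\epsilon(0,M]$, where $\Gamma_N$ depends only on $N$ and $K$.*

PROOF. See Appendix A.2. ∎

An estimate with a conclusion of this form was proved for products of projections, by a different method, in [13].

**Theorem 2** *Assume (H2). If $\Phi$ has a minimizer, Algorithm 1 converges in norm to a minimizer.*

PROOF. Fix $M$. For $1\le s\le t\le M$ and $j\in\mathcal C$, define

$$G_s(t)=\langle\delta^s,h^t\rangle+3\epsilon_s,\qquad\pi_j(t)=\|x_j^t\|_j.$$

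Since $F_t\le F_s\le\epsilon_s$, (3) gives $G_s(t)\ge\epsilon_s$. Put

$$a_j(s)=\min\{G_s(t)/\pi_j(t):\ s\le t\le M,\ \pi_j(t)>0\},$$

with $a_j(s)=0$ if there is no such $t$. We claim that, with $K$ independent of $M$,

$$a_j(s)\pi_j(t)\le G_s(t)\le K\Big(\epsilon_s+\sum_{k\in\mathcal C}a_k(s)\pi_k(t)\Big).\tag{10}$$

The first inequality holds by definition. For the second, fix $s\le t$. For $k\in\mathcal C$ with $\pi_k(t)>0$, let $t_k$ attain the minimum defining $a_k(s)$, and put $\beta_k=2\pi_k(t)/\pi_k(t_k)$. If $\pi_k(t)=0$, put $t_k=t$ and $\beta_k=0$. Consider

$$z=\theta\Big(\sum_{k\in\mathcal C}\beta_kh^{t_k}-h^t\Big),\qquad\theta=\Big(1+\sum_{k\in\mathcal C}\beta_k\Big)^{-1}.$$

This is a convex combination of $-h^t$ and the $h^{t_k}$, so (7) gives $F^\circ(z)\le K\epsilon_s$.

For $j\in\mathcal C$ we have

$$x_j^\star+z_j=a-b+2\theta x_j^\star,\qquad a=\theta\sum_k\beta_kx_j^{t_k},\qquad b=\theta x_j^t.$$

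For every $r\ge s$, $E_j(x_j^r)\le F_r\le\epsilon_s$. Therefore $E_j(a)+E_j(b)\le\epsilon_s$, and

$$\tau_j(a)=\theta\sum_k\beta_k\big(\pi_j(t_k)-E_j(x_j^{t_k})\big)\ge\theta\beta_j\pi_j(t_j)-\epsilon_s=2\|b\|_j-\epsilon_s.$$

As $E_j(x_j^\star)=0$, Lemma 1(a) yields $D_j(z_j)\le E_j(a-b)\le K\epsilon_s$. The set $\mathcal C$ is finite, so $F(z)\le K\epsilon_s$.

By (3), $\langle\delta^s,z\rangle\ge-K\epsilon_s$. Dividing by $\theta$ gives

$$\langle\delta^s,h^t\rangle\le K\epsilon_s+\sum_k\beta_k\big(\langle\delta^s,h^{t_k}\rangle+K\epsilon_s\big)\le K\epsilon_s+(K+1)\sum_k\beta_kG_s(t_k).$$

Since $\beta_kG_s(t_k)=2a_k(s)\pi_k(t)$, this proves (10).

Next, for $1\le n<m\le M$, telescoping gives

$$\|h^m-h^n\|^2=\sum_{n<s\le m}\big(2\langle\delta^s,h^m-h^s\rangle+\|\delta^s\|^2\big)=\sum_{n<s\le m}\big(2G_s(m)-4\epsilon_s-3\|\delta^s\|^2\big).$$

Recall that $\|\delta^s\|^2\le\epsilon_s$. Summing (10) over $s$ therefore gives (8) and (9), with $N=|\mathcal C|$ and a constant independent of $M$. Lemma 3, applied to $h^n,\dots,h^M$, yields

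$$\|x^M-x^n\|^2\le\Gamma_N\sum_{s>n}\epsilon_s\qquad(1\le n<M).$$

Thus $(x^m)$ is a Cauchy sequence. Its limit equals its weak limit, which is a minimizer. ∎

## 4. Two counterexamples

In this section all weights and all $\lambda_i$ equal 1, and $\|A\|<1=C$. The step size restriction of [14] is thus respected.

Suppose that (H1) fails. A vector with $n$ entries equal to $n^{-1/2}$ has $\ell_{p,q}$ norm $n^{1/p-1/2}$ if these entries lie in one group, and $n^{1/q-1/2}$ if they lie in distinct groups. So a layer with an exponent above 2 contains real, finitely supported unit vectors with arbitrarily small $\Psi$, inside any prescribed infinite family of groups. We call them *flat vectors*.

### 4.1. *Arbitrarily slow convergence*

**Proposition 2** *Suppose that (H1) or (H2) fails, and let $\rho_m>0$ tend to $0$. There are a problem with a unique minimizer $x^\star$ and a starting point such that $\|x^m-x^\star\|\ge\rho_m$ for all large $m$. If some layer has $p_i=1<q_i$, one can take $A$ of rank one and $x^0=0$.*

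PROOF. Choose $m_1<m_2<\cdots$ such that $\rho_m\le2^{-k-2}$ for $m\ge m_k$. It suffices to arrange that $\|x^m-x^\star\|\ge2^{-k-2}$ for all $k$ and all $m\le m_{k+1}$. At least one of the following two cases occurs.

*Case 1: (H1) fails.* Take $A=0$, so that $x^\star=0$. Choose flat vectors $e_k$ on disjoint families of groups, with $2m_{k+1}\Psi(e_k)\le4^{-k-1}$, and let $x^0=\sum_k2^{-k}e_k$. The iteration acts separately on these families. By (4) with $z=2^{-k}e_k$, the $k$-th component stays within $2^{-k-1}$ of $2^{-k}e_k$ up to time $m_{k+1}$. This gives the required bound.

*Case 2: some layer has $p=1<q$.* Put $b_k=2^{-k}$ and $c_k=b_k^{q-1}$, and let $0<\theta_k<1$. In this layer set

$$x_k^\star=(b_k,0,0,\dots),\qquad v_k=c_k(1,1-\theta_k,0,\dots),$$

and let both vectors vanish in the other layers. The relation $v\in\partial\Psi(x)$ means that the other layers of $x$ vanish, that $\|x_k\|_1=b_k$, and that $\langle v_k,x_k\rangle=c_kb_k$. It holds exactly for $x=x^\star$.

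Let $\gamma=(2\sum c_k^2)^{-1/2}$, $Ax=\gamma(x,v)$ and $y=Ax^\star+1/\gamma$. Then $\|A\|<1$ and $A^*(y-Ax^\star)=v$, so $x^\star$ is a minimizer. It is unique, because $D(x-x^\star)=0$ implies $v\in\partial\Psi(x)$.

Start at $x^0=0$. By (4), $\|h^m\|\le\|x^\star\|$. Hence $A^*(y-Ax^m)=r_mv$ with $|r_m|\le r:=1+\gamma\|x^\star\|$, and $r$ does not depend on the $\theta_k$.

Let $T$ exchange the first two entries of group $k$. The operator $\operatorname{prox}_\Psi$ is nonexpansive and commutes with $T$. Thus

$$\|x^m-Tx^m\|\le\|x^{m-1}-Tx^{m-1}\|+r\|v-Tv\|,$$

so $|x^m_{k,1}-x^m_{k,2}|\le mrc_k\theta_k$. Choose $\theta_k$ with $m_{k+1}rc_k\theta_k\le b_k/2$. Then $\|x^m-x^\star\|\ge b_k/(2\sqrt2)$ for $m\le m_{k+1}$. ∎

**Remark 1** *The elitist-lasso $\ell_{1,2}$ falls under Case 2. So no rate can be added to Kowalski's theorem on its whole range of exponents, although both $\ell_{1,1}$ and $\ell_{2,2}$ give linear convergence.*

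### 4.2. *Failure of norm convergence*

**Proposition 3** *Suppose that (H1) and (H2) both fail. There are a Hilbert–Schmidt operator $A$, data $y$ and a starting point for which Algorithm 1 converges weakly to a minimizer, but not in norm.*

PROOF. See Appendix A.3. ∎

The construction borrows from [1,12] the idea of turning slowly through an orthonormal sequence. Here the penalty is prescribed, so the turning must be produced by $A$ together with the faces of the mixed norm.

## 5. Summary of the main results

**Theorem 3** *Fix $I\ge1$ and exponents $1\le p_i\le\infty$, $1\le q_i<\infty$.*

1. *If (H1) and (H2) both hold, Algorithm 1 converges linearly to a minimizer, for all weights, parameters, operators, data and starting points.*
2. *If exactly one holds, Algorithm 1 converges in norm whenever $\Phi$ has a minimizer, which is automatic under (H1). The convergence can be slower than any prescribed sequence tending to zero.*
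3. *If neither holds, Algorithm 1 can converge weakly to a minimizer without converging in norm.*

PROOF. Part 1 is Theorem 1. Part 2 combines Proposition 1, Theorem 2 and Proposition 2. Part 3 is Proposition 3. ∎

**Remark 2** *The regime cannot be deduced from the regimes of the individual layers. Each of $\ell_{1,2}$ and $\ell_{3,3}$ gives norm convergence alone, but norm convergence can fail when they are used together. Two $\ell_{3,3}$ layers, or an $\ell_{3,3}$ layer and a group-lasso layer $\ell_{2,1}$, always give norm convergence when a minimizer exists.*

## 6. Conclusion and outlooks

Theorem 3 identifies the guarantee that can be drawn from the exponents alone. Table 1 displays it for a single layer.

| | $p=1$ | $1<p\le2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| $q=1$ | linear | linear | weak only | weak only |
| $1<q\le2$ | norm, no rate | linear | norm, no rate | weak only |
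| $2<q<\infty$ | weak only | norm, no rate | norm, no rate | weak only |

Table 1. Best guarantee valid for all problems with a minimizer.

The negative results use infinitely many groups, and some use groups of unbounded size. They do not contradict the results of [8,18] for restricted group structures. It remains to find conditions on the data that restore a rate in the intermediate regime, especially for the elitist-lasso.

## Appendix A. Proofs

### A.1. *Proof of Lemma 1*

In this proof $\|\cdot\|$ is the norm of $X$, and $\asymp$ means equality up to factors depending only on the exponents. For $r>1$ and $a,b\in\mathbb C$,

$$\Delta_r(a,b):=|a+b|^r-|a|^r-r\operatorname{Re}(|a|^{r-2}\bar ab)\asymp(|a|+|b|)^{r-2}|b|^2.\tag{A.1}$$

Indeed, the case $a=0$ is clear, and otherwise we may take $a=1$. The ratio of the two sides is continuous and positive for $b\ne0$, and tends to 1 at infinity. It is bounded above and below near $0$, because the Hessian of $|\cdot|^r$ at 1 is positive definite.

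For $g\in\ker\tau$, put $P(g)=\sum_\ell w_\ell\Delta_p(u_\ell,g_\ell)$. Then

$$\omega(g):=E(u+g)=(1+P(g))^{1/p}-1.$$

By (A.1), $P(tg)\le KP(g)$ for real $|t|\le4$. Concavity of $P\mapsto(1+P)^{1/p}-1$ gives

$$\omega(tg)\le K\omega(g)\qquad(|t|\le4).\tag{A.2}$$

If $p\ge2$, (A.1) gives $P(g)\ge c\|g\|^p$. If $p<2$, Hölder's inequality gives

$$\|g\|^2\le(1+\|g\|)^{2-p}\sum_\ell w_\ell(|u_\ell|+|g_\ell|)^{p-2}|g_\ell|^2.$$

These bounds, together with the convexity of $\omega$, imply

$$\omega(g)\ge c\min\big(\|g\|^{\max(p,2)},\|g\|\big).\tag{A.3}$$

*(a)* Let $t=(2\|b\|-\tau(a))^+$. We have $E(a+tu)\le E(a)$ and $E(a-b)\le E(a+tu-b)+2t$. Replacing $a$ by $a+tu$, we may assume $s:=\tau(a)\ge2\|b\|$. The case $s=0$ is trivial.

Otherwise write $a=su+g$ and $b=s'u+g'$, with $g,g'\in\ker\tau$ and $|s'|\le s/2$. Adding a positive multiple of $u$ does not increase $E$. By sublinearity and (A.2),

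$$\begin{aligned}E(a-b)&\le E(\tfrac s2u+g-g')\le\tfrac s4\big(\omega(4g/s)+\omega(-4g'/s)\big)\\&\le K\big(E(su+g)+E(su+g')\big)\le K\big(E(a)+E(b)\big).\end{aligned}$$

*(c)* Write $x=su+g$ with $s=\tau(x)$. If $s\le0$, then $E(x)\ge\|x\|$. If $s>0$, (A.3) gives $E(x)=s\,\omega(g/s)\ge c\min(\|g\|^2/s,\|g\|)$. It remains to use $s\le\|x\|$ and $\|g\|\le2\|x\|$.

*(b) and (d)* The case $\sigma=0$ is immediate, so by homogeneity let $\sigma=1$. For $h=su+g$ with $s=\tau(h)$,

$$B(h)=\tfrac1q\Delta_q\big(1,s+E(u+h)\big)+E(u+h).$$

Suppose $\|h\|\le1/2$. Then $|s|\le1/2$ and $E(u+h)\le1$. By (A.2), $E(u+h)=(1+s)\,\omega(g/(1+s))\asymp\omega(g)$. So (A.1) gives

$$B(h)\asymp s^2+\omega(g).$$

By (A.2) and (A.3), $B(-h)\le KB(h)$ and $B(h)\ge c\|h\|^{\max(p,2)}$ in this ball.

For $\|h\|\ge1/2$, convexity now gives $B(h)\ge c$. The function $B$ is bounded on bounded sets, and $B(h)/\|h\|^q\to1/q$ as $\|h\|\to\infty$, both uniformly in $u$ and $w$. Hence $B(h)\asymp\|h\|^q$ for $\|h\|\ge1/2$, and both assertions follow. ∎

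### A.2. *Proof of Lemma 3*

We use induction on $N$, with $\Gamma_0=K$ and all $\Gamma_N\ge1$. Let $N\ge1$, and set

$$\eta=\frac1{64NK^2},\qquad\Lambda=\frac{24K\Gamma_{N-1}}\eta.$$

Intervals are intervals of integers. For $J=[n,m]$ we write $d(J)=d(n,m)$.

*Step 1: lowering one $\pi_j$.* Suppose that $\pi_j\le r$ on $[n,m]$. Let $\mathcal J$ be the family of maximal subintervals on which $\pi_j\le\eta r$. We claim that

$$d(n,m)^2\le\Lambda S,\qquad S:=\epsilon(n,m]+\sum_{J\in\mathcal J}d(J)^2.\tag{A.4}$$

Let $t_1<\dots<t_l$ be the times in $[n,m]$ at which $\pi_j>\eta r$. If there are none, the claim is trivial. Otherwise put $t_0=n$ and $t_{l+1}=m$. The passage from $t_i$ to $t_{i+1}$ consists of at most one member of $\mathcal J$ and at most two single steps. Therefore

$$\sum_{i=0}^ld(t_i,t_{i+1})^2\le3S.$$

Summing (9) over the intervals $(t_i,t_{i+1}]$, $1\le i<l$, gives $\eta r\,a_j(t_1,t_l]\le4KS$.

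On $[t_1,t_l]$, the hypotheses of the lemma hold with the index $j$ removed and $\epsilon_s$ replaced by $\epsilon_s+ra_j(s)$. By induction, $d(t_1,t_l)^2\le5K\Gamma_{N-1}S/\eta$. Hence

$$d(n,m)^2\le3\big(d(n,t_1)^2+d(t_1,t_l)^2+d(t_l,m)^2\big)\le9S+15K\Gamma_{N-1}S/\eta,$$

which proves (A.4).

*Step 2: lowering all of them.* Let $r_j=\max_{[n,m]}\pi_j$. Let $\mathcal J_j$ be the family of maximal subintervals of $[n,m]$ on which $\pi_i\le\eta r_i$ for all $i\le j$, with $\mathcal J_0=\{[n,m]\}$. Put

$$S_j=\epsilon(n,m]+\sum_{J\in\mathcal J_j}d(J)^2.$$

Applying (A.4) to each member of $\mathcal J_{j-1}$ gives $S_{j-1}\le2\Lambda S_j$. So either some $t\in[n,m]$ satisfies $\pi_j(t)\le\eta r_j$ for all $j$, or $\mathcal J_N$ is empty and

$$d(n,m)^2\le(2\Lambda)^N\epsilon(n,m].\tag{A.5}$$

*Step 3: conclusion.* Let $e=\epsilon(0,M]$ and $R=d(0,M)$, and assume $R>0$. Let $n$ be the least index such that $d(t,M)\le\sqrt\eta R$ for all $t\in[n,M]$. Then $n\ge1$, and minimality gives

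$$\sqrt\eta R\le\sqrt e+d(n,M).$$

Apply Step 2 to $[n,M]$. If (A.5) holds, then $R^2\le4(2\Lambda)^Ne/\eta$.

Otherwise, take $t\in[n,M]$ with $\pi_j(t)\le\eta r_j$ for all $j$. Every $t'\in[n,M]$ satisfies $R/2\le d(0,t')\le2R$ and $d(n,t')\le2\sqrt\eta R$. Apply (9) on $(0,t']$, where $t'\in[n,M]$ satisfies $\pi_j(t')=r_j$, and also on $(n,t]$. We get

$$a_j(0,n]\,r_j\le K(e+4R^2),\qquad a_j(n,t]\,\pi_j(t)\le K(e+4\eta R^2).$$

Thus $a_j(0,t]\,\pi_j(t)\le2Ke+8K\eta R^2$. By (8),

$$R^2/4\le d(0,t)^2\le3NK^2e+R^2/8,$$

so $R^2\le24NK^2e$. This completes the induction. ∎

### A.3. *Proof of Proposition 3*

Step 1 uses only odd numbered groups of a layer violating (H2). The flat vectors will use only even numbered groups of a layer violating (H1).

*Step 1: one-sided directions.* Let $b_j=2^{-j}$. We choose real orthonormal pairs $\phi_j,\phi_j'$, using different groups for different $j$, and write $(s,s')_j=s\phi_j+s'\phi_j'$. There are three cases.

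* If $p=1<q$, let $\phi_j,\phi_j'$ be two coordinate vectors of one group, and let $c_j=b_j^{q-1}$. Set
$$x^\star=\sum_j(b_j,0)_j,\quad v=\sum_j(c_j,c_j)_j,\quad g_j=(0,c_j)_j,\quad f_j=(-b_j,b_j)_j.$$
* If $q=1$ and $2<p\le\infty$, put $\phi_j$ in one group and $\phi_j'$ in another, each with $n_j$ entries equal to $n_j^{-1/2}$. Choose $n_j$ so that $c_j:=n_j^{1/p-1/2}\le2^{-j}$, and use the same formulas. Here $c_j\phi_j$ and $c_j\phi_j'$ have norm one in the dual of $\ell_p$.
* If $p=\infty$ and $q>1$, take $\phi_j,\phi_j',c_j$ as in the first case. Set
$$x^\star=\sum_j(b_j,b_j)_j,\quad v=\sum_j(c_j,0)_j,\quad g_j=(c_j,-c_j)_j,\quad f_j=(0,-b_j)_j.$$

In each case $x^\star,v\in\ell_2$, and both $v$ and $v-g_j$ belong to $\partial\Psi(x^\star)$. Moreover $\langle v,f_j\rangle=0$, and adding $tf_j$ to $x^\star$ does not change $\Psi$ for $0\le t\le1$. With $D$ defined from $x^\star$ and $v$, we get

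$$D(h)\ge-\langle g_j,h\rangle\ \text{ for all }h,\qquad D\Big(\sum_{j\le k}t_jf_j\Big)=0\ \text{ for }t_j\in[0,1].\tag{A.6}$$

Let $\eta_j=2^{-j}/200$. Shrinking $f_j$ preserves these properties, so we assume $0<\|f_j\|\le\eta_j$. Put $\mu_j=\langle g_j,f_j\rangle>0$.

*Step 2: a slowly turning path.* Let $(e_n)$ be flat vectors on disjoint families of groups, to be fixed in Step 3. Starting from $u_1=e_1$, turn successively from the direction $e_n$ to the direction $e_{n+1}$ in $L_n$ equal angular steps. Take each step $d_j=u_{j+1}-u_j$ orthogonal to $u_j$. If $L_n$ grows fast enough,

$$\sum_j\|d_j\|^2=\sup_j\|u_j\|^2-1=\prod_n\cos\big(\pi/(2L_n)\big)^{-2L_n}-1\le\tfrac18.$$

In particular $|\langle d_j,u_k\rangle|\le1$ for all $j,k$. We also have

$$\langle d_j,u_k\rangle\ge0\quad(k\ge j),\qquad\sum_{k\ge j}|\langle d_j,d_k\rangle|\le2.\tag{A.7}$$

To see this, let $u_j$ have angle $\varphi\in[0,\pi/2)$ in the $n$-th turn. Then $d_j$ is a positive multiple of $-\sin\varphi\,e_n+\cos\varphi\,e_{n+1}$, which gives the first inequality. For the second, only turns $n$ and $n+1$ contribute. Each has length less than 2, and $\|d_j\|\le1/2$.

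*Step 3: the operator.* Put $m_0=m_1=0$. For $j=1,2,\dots$, choose first $\gamma_j>0$ and then, if $j\ge2$, an integer $m_j>m_{j-1}$, so that

$$\gamma_j^2(\|g_j\|^2+\mu_j^2)(1+m_{j-1})\le\eta_j,\qquad\frac1{2m_j}+\frac1{\gamma_j\sqrt{m_j}}\le\mu_j\eta_j.\tag{A.8}$$

The second condition is required only for $j\ge2$. These numbers do not depend on the $e_n$. Each $e_n$ occurs in finitely many $u_k$, so we can now choose the $e_n$ flat enough that $2m_k\Psi(u_k)\le\eta_k$ for all $k$.

With $\gamma_0=1/(2\|v\|)$, define

$$Ax=\Big(\gamma_0(x,v),\ \big(\gamma_j(x,g_j-\mu_jd_j)\big)_{j\ge1}\Big),\qquad y=Ax^\star+(1/\gamma_0,0,0,\dots).$$

The squared Hilbert–Schmidt norm of $A$ is at most $1/4+1/200$. Since $A^*(y-Ax^\star)=v$, the point $x^\star$ is a minimizer. We start at $x^0=x^\star+u_1$, and the iterates converge weakly to a minimizer.

*Step 4: the iterates follow the path.* By (4) with $z=0$, we have $F_m\le1/(2m)$. So $D(h^m)\le1/(2m)$ and $\|Ah^m\|\le m^{-1/2}$. By (A.6),

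$$\mu_k\langle d_k,h^m\rangle=\langle g_k,h^m\rangle-\langle g_k-\mu_kd_k,h^m\rangle\ge-\frac1{2m}-\frac1{\gamma_k\sqrt m}.$$

Hence (A.8) gives

$$\langle d_k,h^{m_k}\rangle\ge-\eta_k.\tag{A.9}$$

This also holds for $k=1$, because $h^0=u_1\perp d_1$.

Define

$$z_k=u_k+\sum_{j\le k}\langle d_j,u_k\rangle f_j.$$

By (A.6) and (A.7), $D(z_k)=\Psi(u_k)$. The components of $Az_k$ with index $0,\dots,k$ vanish, and the component with index $j>k$ has modulus at most $\gamma_j\mu_j$. By (A.8), $m_k\|Az_k\|^2\le\sum_{j>k}\eta_j=\eta_k$. Thus

$$2m_kF(z_k)\le2\eta_k.\tag{A.10}$$

We have $z_{k+1}=z_k+d_k+s_k$, where $s_k=\sum_{j\le k}\langle d_j,d_k\rangle f_j$. The vector $d_k$ is orthogonal to $z_k$ and $s_k$, and (A.7) gives $\sum_k\|s_k\|\le1/100$.

Let $R_k=\|h^{m_k}-z_k\|$, so that $R_1=0$. If $R_k\le1$, then (4), (A.10) and (A.9) give

$$R_{k+1}^2\le\|h^{m_k}-z_k-d_k-s_k\|^2+2\eta_{k+1}\le R_k^2+\|d_k\|^2+3\|s_k\|+3\eta_k.$$

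By induction, $R_k^2\le\frac18+\frac3{100}+\frac3{200}<\frac14$ for all $k$.

For each $n$, let $k(n)$ be the index at which the $n$-th turn begins. Then $\langle z_{k(n)},e_n\rangle\ge1$, so $\langle h^{m_{k(n)}},e_n\rangle\ge1/2$. Since $(e_n)$ is orthonormal, $(h^m)$ cannot converge in norm. ∎
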